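# Greedy Routing Can Be Unstable at Arbitrarily Low Loads on Lines of Radio Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we determine which classes of multi-hop radio networks keep every greedy scheduling policy stable at some positive load. We use the adversarial model of Chlebus, Cholvi and Kowalski, in which each node has a single queue and a transmission oracle makes every link available at least once in any $h$ rounds. The load of an adversary with injection rate $r$ is $rh$.

First, we show that on a tree with $n$ nodes every greedy policy is stable at all loads below $1/(\lfloor\log_2 n\rfloor+1)$, provided that hearing control is proactive or the oracle is regular. Then we show that this bound cannot be replaced by a constant, even on a line. The policy LIFO can be unstable on the $n$-node line at load $O((\log\log n)^{3/2}/\sqrt{\log n})$. The policy Furthest-From-Source can also be unstable at any positive load on a sufficiently long line. Both examples work for every latency $h\ge n^3$, with a suitable burstiness and a suitable regular oracle that causes no collisions. It follows that a class of networks admits a positive load at which all greedy policies are stable, for all latencies, if and only if its simple paths have bounded length. In the wireline model, by contrast, all greedy policies are stable on all trees at every rate below 1.

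## 1 Introduction

A node of a wireline network serves each outgoing link independently. A radio node has a single transmitter, so packets compete for it even when they leave in opposite directions. Consequently, two streams of packets can delay each other on a network that has no cycles.

Chlebus, Cholvi and Kowalski [7] proposed an adversarial model with this feature. Medium access is delegated to an oracle of latency $h$, so a node can count on forwarding one packet per $h$ rounds. They proved that a policy that is unstable on wireline networks is unstable in their model too. This covers First-In-First-Out (FIFO), Nearest-To-Go (NTG), Furthest-From-Source (FFS) and Last-In-First-Out (LIFO). Their stability results concern two policies that use injection times, Shortest-In-System and Longest-In-System.

The unstable networks in [7] are translations of wireline examples. One may therefore hope to extend the stability results to all greedy policies by using a simple topology and leaving some capacity unused. We show how far such an extension can go. On trees, a logarithmic factor of spare capacity suffices. No constant factor suffices, even on a line.

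**Related work.** Adversarial queueing was introduced by Borodin et al. [4] and Andrews et al. [2]. Every greedy policy is stable on a directed acyclic wireline network [4]. The same argument covers trees with a separate queue for each direction of each edge, since their links can be ordered consistently with all simple paths. Directed rings are also stable at all rates below 1 [2, 17]. Bouillard [5] proved stability of the ring for fixed flows when, as here, only a lower bound on service is known. Àlvarez, Blesa and Serna [1] characterized the universally stable wireline networks.

Kumar and Seidman [12] and Rybko and Stolyar [16] discovered that two opposite streams sharing two servers can be unstable below full load. Their examples, which are the closest predecessors of ours, need a constant load. Instability at arbitrarily low rates is known on specially built wireline networks with many cycles, for instance for NTG [4] and FIFO [3]. We know of no earlier example of this kind with simple paths on a line or a tree.

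If paths have at most $d$ hops, then all greedy policies are stable up to a rate of about $1/d$. See Lotker, Patt-Shamir and Rosén [13] and Echagüe, Cholvi and Fernández [10], and, for FIFO, Charny and Le Boudec [6]. On an $n$-node line this guarantees a load of only about $1/n$. Later work on adversarial radio networks [8, 9] bounds the rates that transmission schedules can support under interference. Our question is what fraction of such a rate a greedy scheduler can use.

**Our results.** We prove three results. The stability statements assume proactive hearing control or a regular oracle.

1. On an $n$-node tree, every greedy policy is stable at every load below $1/(\lfloor\log_2 n\rfloor+1)$ (Theorem 1).
2. LIFO can be unstable at load $\rho\le 1/2$ on every network containing a simple path with $2^{O(\rho^{-2}\log^3(1/\rho))}$ nodes (Theorem 2). The same holds for FFS with an exponentially longer path (Theorem 3). Any latency $h\ge n^3$ works, where $n$ is the size of the network. We choose the oracle and the burstiness.
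3. A class of networks has a positive load that is safe for all greedy policies and all latencies exactly when it excludes long simple paths (Theorem 4).

Thus the critical load of a line is an inverse polylogarithm of its length. We do not determine the exponent, which lies between $1/2$ and $1$.

The stability proof follows an execution backwards, in the spirit of the time paths of Mansour and Patt-Shamir [14], and steers by a tree-depth decomposition [15]. The instability proof uses a tournament that resembles the binomial trees on which First-Fit coloring performs badly [11]. In our tournament the participants have disjoint routes and delay one another only through freshly injected packets. This lets us nest many tournaments with little increase in load.

Section 2 describes the model, and Section 3 treats trees. Section 4 constructs a device that holds packets on a line, and Section 5 turns it into unstable executions. Section 6 gives the classification, and Section 7 concludes.

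## 2 Technical Preliminaries

Section 2.1 recalls the model of [7], and Section 2.2 defines stability at a given load. Logarithms are binary.

### 2.1 Model

A network is a simple undirected graph with $n$ nodes. A *line* is a network that is a path. Time is divided into rounds. Time $t$ means the end of round $t$, and all queues are empty at time $0$.

In a round, a node transmits at most one packet and hears at most one. Simultaneous transmissions by two of its neighbors collide. Each packet follows a simple path fixed at injection and disappears on reaching its destination. It can leave a queue from the round after it enters. A node *forwards* a packet when it transmits the packet and the intended neighbor hears it.

An oracle tells the nodes when to transmit. It has *latency* $h$ if every directed link can be used successfully in at least one of any $h$ consecutive rounds. It is *regular* with latency $h$ if, among any $h$ consecutive rounds, each node has a round in which it can use any of its links.

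With *proactive* hearing control, a node selects among the packets whose next link is currently usable. With *reactive* hearing control, it selects among all its packets and learns the outcome afterwards. A policy is *greedy* if it selects a packet whenever there is a candidate. LIFO selects the candidate that entered the queue last. FFS selects one that has made the most hops.

### 2.2 Network stability

For every node $v$ and every interval $\tau$ of rounds, the adversary $\mathcal A(b,r)$ injects during $\tau$ at most $r|\tau|+b$ packets whose paths contain $v$. An execution is *stable* if the number of queued packets is bounded.

**Definition 1.** A policy is *stable on $G$ at load $\rho$* if, for all $h$ and $b$, its executions on $G$ against $\mathcal A(b,\rho/h)$ are stable in both of the following settings:

- proactive hearing control, with any oracle of latency $h$;
- reactive hearing control, with any regular oracle of latency $h$.

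The *critical load* $\rho^*(G)$ is the supremum of the loads at which all greedy policies are stable on $G$.

From now on we consider greedy policies in these two settings. Let $\beta_v(t)$ be the largest $\beta\ge0$ such that the queue of $v$ is nonempty at all the times $t-\beta+1,\dots,t$.

**Lemma 1.** *Let $\beta=\beta_v(t)$. Node $v$ forwards at least $\beta/h-1$ packets in rounds $t-\beta+1,\dots,t$. At time $t$ it holds at most $(b+2)\beta$ packets.*

**Proof:** Suppose that $v$ holds a packet at the start of $h$ consecutive rounds. Then it forwards some packet in these rounds. In the proactive setting this is because that packet's link becomes usable, and in the reactive setting it is because all links become usable at once.

For $\beta\ge1$, node $v$ therefore forwards at least $\lfloor(\beta-1)/h\rfloor\ge\beta/h-1$ packets. Its queue is empty at time $t-\beta$ and gains at most $b+2$ packets per round. $\square$

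The next lemma transfers the known argument for short paths [10, 13] to this model.

**Lemma 2.** *If every simple path in $G$ has at most $d$ edges, then $\rho^*(G)\ge1/d$.*

**Proof:** Let $rh<1/d$. Let $B=\beta_v(t)$ be the largest value of $\beta$, over all nodes, up to some given time. Until that time, no packet waits more than $B$ rounds at a node. So every packet forwarded by $v$ in the $B$ rounds ending with round $t$ was injected in the $dB$ rounds ending with round $t$. By Lemma 1, $B/h-1\le rdB+b$. This bounds $B$, and hence the queues, independently of the given time. $\square$

## 3 A general result for trees

Let $G$ be a tree. Choose a node whose removal leaves components with at most $n/2$ nodes each, remove it, and continue in the same way in every component. Let $U(x)$ be the subtree in which node $x$ is chosen, and let
$$C(v)=\{x: v\in U(x)\}.$$
The subtrees $U(x)$ with $x\in C(v)$ are nested, and $|C(v)|\le\kappa$, where $\kappa=\lfloor\log n\rfloor+1$. If $v\in U(x)$, then $C(x)\subseteq C(v)$. Every node outside $U(x)$ that has a neighbor in $U(x)$ belongs to $C(x)\setminus\{x\}$.

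**Lemma 3.** *Let a nonempty set of nodes be called heavy, and let $v$ not be heavy. There is a heavy node $v'$ such that:*

*(a) the path from $v$ to $v'$ contains no other heavy node;*

*(b) every path that starts at a heavy node and meets $C(v)$ also meets $C(v')$.*

**Proof:** Take $y\in C(v)$ such that $U(y)$ contains a heavy node and is as small as possible. Let $v'$ be a heavy node of $U(y)$ nearest to $v$. Then (a) holds, and $C(y)\subseteq C(v')$. This also gives (b) if $y=v$.

Otherwise, let $Z$ be the component of $U(y)\setminus\{y\}$ containing $v$. It has no heavy node, and $C(v)\subseteq C(y)\cup Z$. A path that starts at a heavy node and meets $Z$ contains an outside neighbor of $Z$. All such neighbors lie in $C(y)$, so (b) follows. $\square$

**Definition 2.** A queued packet *approaches* $v$ if both of the following hold:

- (A1) Its remaining path, including its current node, meets $C(v)$.
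- (A2) Either it has made no hop, or its last hop decreased its distance to $v$.

Let $a_v(t)$ be the number of packets that approach $v$ at time $t$.

**Lemma 4.** *If $\beta=\beta_v(t)$, then*
$$a_v(t-\beta)\ \ge\ a_v(t)+\beta/h-1-\kappa(r\beta+b).$$

**Proof:** Suppose that a packet approaches $v$ at time $s$ and was not injected in round $s$. Then it approaches $v$ at time $s-1$. Indeed, its remaining path at time $s-1$ contains the one at time $s$. Moreover, if a hop of a simple path in a tree decreases the distance to $v$, so does the preceding hop.

Thus, going back through the $\beta$ rounds, we lose only packets that were injected in these rounds and whose paths meet $C(v)$. There are at most $\kappa(r\beta+b)$ of them.

A packet forwarded by $v$ in round $s$ approaches $v$ at time $s-1$ but not at time $s$. By Lemma 1, we gain at least $\beta/h-1$ packets in this way. $\square$

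**Theorem 1.** *On a tree with $n$ nodes, every greedy policy is stable at every load below $1/(\lfloor\log n\rfloor+1)$. Packet delays are also bounded.*

**Proof:** Put
$$\varepsilon=1/h-\kappa r>0,\qquad c=n(b+2),\qquad \Gamma=2(1+\kappa b+c)/\varepsilon .$$
Call a time $t$ *quiet* if $\beta_v(t)\le\Gamma^n$ for all $v$. Time $0$ is quiet. By Lemma 1, at most $c\Gamma^n$ packets are queued at a quiet time.

If $t$ is not quiet, then one of the $n$ intervals $(\Gamma^i,\Gamma^{i+1}]$, for $0\le i<n$, contains none of the values $\beta_v(t)$. Set $\theta=\Gamma^i$ for such an $i$, and call $v$ heavy if $\beta_v(t)>\Gamma\theta$. There is a heavy node, and the nodes that are not heavy hold at most $c\theta$ packets altogether.

Fix a time $t_0$. As long as $t_j$ is not quiet, let $\theta_j$ be its threshold, choose a node $v_j$ that is heavy at time $t_j$, and set
$$t_{j+1}=t_j-\beta_{v_j}(t_j).$$
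The choice of $v_0$ is arbitrary. For $j\ge1$, the queue of $v_{j-1}$ is empty at time $t_j$, and we obtain $v_j$ by applying Lemma 3 to $v_{j-1}$.

Consider a packet that, at time $t_j$, is at a heavy node $u$ and approaches $v_{j-1}$. It satisfies (A1) for $v_j$ by Lemma 3(b). Suppose that its last hop was from $u^-$ to $u$. Then $v_{j-1}$ is on the same side of this edge as $u$. By Lemma 3(a), the path from $v_{j-1}$ to $v_j$ does not continue past $u$, so $v_j$ is on that side too. Hence the packet approaches $v_j$, and
$$a_{v_j}(t_j)\ge a_{v_{j-1}}(t_j)-c\theta_j .$$

Put $A_0=0$ and $A_{j+1}=a_{v_j}(t_{j+1})$. Since $\theta_j\ge1$ and $t_j-t_{j+1}>\Gamma\theta_j$, Lemma 4 gives
$$A_{j+1}-A_j\ \ge\ \varepsilon(t_j-t_{j+1})-(1+\kappa b+c)\theta_j\ \ge\ \frac{\varepsilon}{2}\,(t_j-t_{j+1}).$$
The sequence ends at a quiet time $t_J$, where $A_J\le c\Gamma^n$. Therefore $t_0-t_J\le2c\Gamma^n/\varepsilon$, and
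$$\beta_v(t_0)\le(1+2c/\varepsilon)\Gamma^n\quad\text{for all }v.$$
This bounds the waiting time at every node, and by Lemma 1 it bounds every queue. $\square$

## 4 Holding packets on a line

Under LIFO, a stream of packets passing through a node keeps the packets already there waiting. One long stream does this at many nodes at once. We construct a device that keeps a group of packets waiting while it needs such a long stream for only a small fraction of the time.

This section is combinatorial. In Section 5, a step will become many rounds and a pile will become a group of packets.

### 4.1 Plans and holders

**Definition 3.** A *plan* has a segment of $w$ consecutive nodes, a duration of $T$ *steps*, and finitely many *piles*. We call $w$ its *width*. Each pile has the following data.

- It has a direction (leftward or rightward), a destination in the segment, and an interval of steps in which it is alive.
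- In each of these steps it has a position in the segment, strictly before its destination. Between steps it may move toward its destination.
- In each of these steps it has a *charging rate* in $[0,1]$, and it may be *emitting*. All its steps with positive rate precede all its emitting steps. The sum of its rates equals the number of its emitting steps.

The *range* of a pile in a step is the closed interval between its position and its destination. An emitting pile *covers* every node of its range except the destination, and everything positioned at those nodes.

The *congestion* of a plan is the maximum, over steps and nodes, of the total charging rate of the piles whose ranges contain the node.

**Definition 4.** A *holder* is a plan together with a set $X$ of *external* steps and a *passenger*. The passenger has positions $p_1\le\dots\le p_T$ in the segment and counts as rightward. The *occupants* in a step are the passenger and the live piles. We require the following.

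- (H1) In each step, the occupants have distinct positions and the passenger is leftmost. For the occupants present in two consecutive steps, the closed intervals between their old and new positions are pairwise disjoint.
- (H2) In each step outside $X$, every occupant is covered.
- (H3) Leftward piles never move. An emitting pile covers no other occupant of its own direction.

We want both the congestion and the ratio $|X|/T$ to be small.

### 4.2 Improving a holder

The next lemma runs a holder repeatedly and inserts extra steps between the runs. In these steps the passenger is covered by a newly charged pile, called a *relay*. While a relay is being charged, it is covered by another pile, called a *battery*. Batteries wait for a long time, so they need holders and relays of their own.

Two facts keep the congestion low. All batteries are charged at the same time, slowly and on disjoint ranges. Relays are charged faster, but their ranges avoid the holders that are running.

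**Lemma 5.** *Let $m\ge2$ and $k\ge1$ be integers, and let $N=km$. Let $H$ be a holder of width $w$ and duration $T$, where $m$ divides $T$. Suppose that $H$ has $x$ external steps and congestion at most $\lambda$, where $\lambda\ge1/m$. Then there is a holder with*
$$w'=(m+1)^k\bigl(2N(w+2)+3\bigr),\qquad T'=(2N+k)T,\qquad x'=2Nx,$$
*and congestion at most $\lambda+2/N$. Each of its rates is a rate of $H$ or a multiple of $1/(mN)$.*

**Proof:** *Time.* There are $2N$ *periods* of $T$ steps each. The first $N$ are *preparatory*. The others are labeled, in lexicographic order, by the pairs $(g,j)$ with $1\le g\le k$ and $1\le j\le m$. Period $(g,j)$ is followed by *extension* $(g,j)$, which has $T/m$ steps.

In every period, the external steps are those of $H$. Extensions have no external steps. This gives the stated values of $T'$ and $x'$.

*Space.* There are $(m+1)^k$ *stations*, numbered from left to right starting with $0$. Station $s$ consists of $2N$ *cells* followed by three nodes $z_s,z_s+1,z_s+2$. A cell consists of a copy of the segment of $H$ followed by two nodes. During the $i$th period and its extension, if any, the $i$th cell of each station is *current*.

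Write each $s>0$ uniquely as
$$s=s'+j(m+1)^{g-1},\qquad\text{where } 1\le j\le m \text{ and } (m+1)^g \text{ divides } s'.$$
Period $(g,j)$ is the *turn* of station $s$, and station $s'$ is its *client*. The turn of station $0$ never comes.

*Piles.* Every station has a *rider*. The rider of station $0$ is the new passenger. The rider of station $s>0$ is a rightward pile with destination $z_s+2$, called its battery.

In each period before its turn, a station runs a copy of $H$ in its current cell, with the rider as that copy's passenger. In each extension before its turn, the rider sits at the last node of the current cell.

If station $s$ has turn $(g,j)$, then it also does the following.

1. Its battery is charged at rate $(m+j-1)/(mN)$ throughout the preparatory periods.
2. The battery emits throughout extensions $(g,1),\dots,(g,j-1)$.
3. Throughout period $(g,j)$, the battery sits at $z_s$ and emits. Then its life ends.
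4. A leftward pile, the relay, is alive at $z_s+1$ during period $(g,j)$ and extension $(g,j)$. Its destination is the second last node of the client's current cell. It is charged at rate $1/m$ throughout the period and emits throughout the extension.

The total charge of the battery is $T+(j-1)T/m$, and that of the relay is $T/m$. Each equals the corresponding number of emitting steps. Riders move only to the right. So we have defined a plan.

*The holder conditions.* For period $(g,j)$ and its extension, divide the stations into consecutive blocks of $(m+1)^g$. Consider the block starting at $s'$, and write $s_i=s'+i(m+1)^{g-1}$. The only stations of this block with occupants are $s_0$ and $s_j,s_{j+1},\dots,s_m$.

During the period, $s_0$ and $s_{j+1},\dots,s_m$ run copies of $H$, within which (H2) and (H3) are inherited. The battery of $s_j$ covers itself and the relay, and no other occupant.

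During the extension, the relay covers itself and the rider of $s_0$, and no other occupant. Each battery of $s_{j+1},\dots,s_m$ covers itself and no other occupant.

In preparatory periods all stations run copies of $H$. Hence (H2) and (H3) hold in all steps.

Within a period, (H1) is inherited from the copies, since all occupants outside them are stationary. Within an extension nothing moves. Only riders and relays survive the end of a period or an extension. At such a boundary each station has at most one surviving occupant, and it stays in its station. Positions are distinct and the passenger is leftmost throughout. Thus (H1) holds.

*Congestion.* In a preparatory period, the range of each battery lies in its own station, and its rate is at most $2/N$. So the congestion there is at most $\lambda+2/N$.

In period $(g,j)$, charging occurs only in the running copies of $H$ and in the relays. The range of a relay lies within its block. It is to the right of the copy running in $s_0$ and to the left of the copies running in $s_{j+1},\dots,s_m$. So the congestion there is at most $\max(\lambda,1/m)=\lambda$.

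Nothing is charged in an extension. $\square$

**Lemma 6.** *For $m\ge2$, let $k=2m\lceil\log(4m)\rceil$ and $N=km$. There is a holder with congestion at most $3/m$ and exactly $T/(4m)$ external steps. Its rates are multiples of $1/(mN)$, and its width and duration satisfy*
$$9m^2\le w\le2^{O(m^2\log^3m)},\qquad T\le4mw.$$

**Proof:** Start with a single node, no piles, and $4m$ steps, all of them external. Apply Lemma 5 exactly $k$ times, starting with $\lambda=1/m$. The resulting congestion is at most $1/m+2k/N=3/m$.

The fraction of external steps is
$$\left(1+\frac1{2m}\right)^{-k}\le2^{-k/(2m)}\le\frac1{4m}.$$
Since $4m$ divides $T$, we can declare further steps external to obtain equality.

Each application multiplies the width by at most $9N(m+1)^k$. Hence
$$\log w\le k^2\log(m+1)+k\log(9N)=O(m^2\log^3m).$$
Each application also multiplies the width by at least $2N(m+1)^k$. This exceeds both $9m^2$ and the factor $2N+k$ by which the duration grows. $\square$

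## 5 Results for networks with long paths

We now use two holders at a time. One holds a reservoir of packets, which supplies the long stream in the external steps. The other holds a new reservoir, which is charged all the time and ends up twice as large. The two reservoirs then exchange roles.

### 5.1 Last-In-First-Out (LIFO)

**Theorem 2.** *For every $\rho\in(0,1/2]$ there is $\ell=2^{O(\rho^{-2}\log^3(1/\rho))}$ with the following property. Let $G$ have $n$ nodes and contain a simple path with $\ell$ nodes, and let $h\ge n^3$. Then there are a regular oracle of latency $h$ and a burstiness $b$ such that LIFO has an unstable execution on $G$ against $\mathcal A(b,\rho/h)$, under either hearing control.*

**Proof:** Take the holder $H$ of Lemma 6 for $m=\lceil12/\rho\rceil$, and let $\ell=4w+2$. Number the nodes of the path $0,\dots,4w+1$. Divide its inner nodes, from left to right, into four segments $A,B,C,D$ of $w$ nodes each.

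Our oracle allows at most one node to transmit in a round. Hence there are no collisions, the other edges of $G$ play no role, and the two hearing controls behave identically.

To *carry* a packet along a subpath, the oracle lets all nodes of the subpath except the last transmit one after another, in consecutive rounds. Nothing is injected meanwhile. Under LIFO, each intermediate node forwards the packet it has just received, so its queue ends up unchanged.

*Runs.* Group the rounds into *frames* of $F=\lfloor h/2\rfloor$ rounds. Let $M$ be a multiple of $4mN$. A *rightward run at scale $M$* begins with exactly $MT/(2m)$ packets in the network. They are all at one node of $A$ and have destination $4w+1$. We call them the *old reservoir*.

The run follows $H$ on $B$, with the old reservoir as passenger. At the same time it follows the mirror image of $H$ on $D$. The passenger there is a *new reservoir* with destination $0$, which is charged at rate $1/m$ in every step.

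Each of the $T$ steps takes $M$ frames and is preceded by a *transfer* of $M/(4m)$ frames. The first round of every frame is reserved for injections.

In frame $f\in\{1,\dots,M\}$ of a step, we do the following.

1. For each occupant with charging rate $\alpha$, inject $\lfloor\alpha f\rfloor-\lfloor\alpha(f-1)\rfloor$ packets at its position, addressed to its destination.
2. For each emitting pile, carry one of its packets to its destination.
3. If the step is external, carry one packet of the old reservoir to node $4w+1$.

In each frame of a transfer, we do the following.

1. Carry a packet of the old reservoir to node $4w+1$, starting from the leftmost node that holds one.
2. For each occupant that has to change position before the coming step, carry $4mT$ of its packets from the old position to the new one. If fewer remain at the old position, carry all of them.

The first transfer moves the old reservoir from $A$ to its initial position in $B$.

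At the end of every frame, each node of $G$ that has not transmitted in that frame is given a round of its own. Any rounds left over are silent.

*The run follows the plan.* The final rounds of a frame move no packets, because every nonempty node has already transmitted in that frame. In a step outside $X$, this is (H2). In an external step or a transfer, the old reservoir is leftmost by (H1), so its packet has passed through all nonempty nodes.

A step with rate $\alpha$ adds exactly $\alpha M$ packets to a pile, and an emitting step removes $M$. By Definition 3, an emitting pile always has a packet available, and every pile is empty when its life ends.

No occupant has more than $MT$ packets. Therefore the $M/(4m)$ frames of a transfer complete all relocations. By (H1), relocated packets pass only through empty nodes, and different occupants never share a node.

The old reservoir is asked for exactly
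$$M|X|+T\cdot\frac{M}{4m}=\frac{MT}{2m}$$
packets, which is its initial size.

So the run ends with only the new reservoir in the network. It has $MT/m$ packets, all at one node of $D$ and addressed to node $0$. This is the mirror image of the initial state at scale $2M$.

We continue with the mirror image of a run, which uses $C$ and $A$, and keep alternating. To start, we take $M=4mN$ and inject the first $2NT$ packets into $A$ in round $1$. The reservoir doubles in every run, so the execution is unstable.

*The oracle is regular.* A frame of a step needs at most $1+n^2+n$ rounds, since there are at most $n$ occupants. A frame of a transfer needs at most $1+2n+4mTn$ rounds, since relocations use disjoint intervals.

Lemma 6 gives $4mT\le16m^2w\le4m^2n$ and $n\ge36m^2$. Hence both counts are at most $5m^2n^2\le F$. Every node has a round of its own in every frame, and any $h$ consecutive rounds contain a whole frame.

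*The injections are admissible.* In each step, the total charging rate through any node is at most $3/m+1/m=4/m$. An interval $\tau$ contains the first rounds of at most $|\tau|/F+1$ frames.

Rounding causes no error over a complete step. In each of the at most two incomplete steps, it adds less than one packet per occupant. So the number of packets injected during $\tau$ whose paths contain a given node is at most
$$\frac4m\left(\frac{|\tau|}{F}+1\right)+2n+2NT .$$
Since $F\ge h/3$ and $m\ge12/\rho$, this is at most $\rho|\tau|/h+b$ for $b=1+2n+2NT$. $\square$

### 5.2 Furthest-From-Source (FFS)

The proof above used LIFO only to ensure that a carried packet has priority over the occupants it passes. For FFS, we obtain these priorities by stretching the line.

**Theorem 3.** *Theorem 2 holds for FFS, with any rule for resolving ties, if $\ell$ is replaced by $2^{\ell}$.*

**Proof:** In the path above, replace the edge between nodes $i-1$ and $i$ by a path with
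$$2^{\min(i,\,4w+2-i)}$$
edges. The new path has fewer than $2^{2w+3}\le2^\ell$ nodes. We use the same runs, with all positions and destinations at the original nodes.

The estimates on frame lengths remain valid, since $n$ is the size of the whole network. A route through a new node contains both adjacent original nodes, so the injections remain admissible.

By symmetry, it suffices to check priorities in a rightward run. Relocations pass through empty nodes, so we consider only emitted packets. For $x\le2w$, the distance from node $x$ to node $x+1$ is $2^{x+1}$. This exceeds the distance $2^{x+1}-2$ from node $0$ to node $x$.

- A packet emitted by a rightward pile in $B$ passes only leftward piles, by (H3). Their packets have made no hops, so it has priority.
- A packet emitted by a leftward pile in $B$ passes only rightward occupants. On reaching node $x$ it has made at least $2^{x+1}$ hops, which is more than any rightward packet at $x$ has made.
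- The piles in $D$ are handled by the mirror images of these two cases.
- A packet of the old reservoir was injected in $A$. In $B$ it has priority over rightward piles, whose sources lie in $B$, and over leftward piles, which have made no hops. Before reaching $D$ it crosses the central path of length $2^{2w+1}$, which is longer than all of $D$. So it also has priority over every occupant of $D$.

During a transfer, a packet of the old reservoir may meet other packets of that reservoir. They all have the same destination and sources in $A$, so it does not matter which one continues. Hence the runs proceed as in Theorem 2. $\square$

## 6 Results for classes of networks

**Theorem 4.** *The critical load of the line $P_n$ satisfies*
$$\frac1{\lfloor\log n\rfloor+1}\ \le\ \rho^*(P_n)\ \le\ O\!\left(\frac{(\log\log n)^{3/2}}{\sqrt{\log n}}\right).$$
*Moreover, for every class $\mathcal G$ of networks, the following are equivalent, with stability understood over all latencies as in Definition 1.*

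1. *The lengths of simple paths in the networks of $\mathcal G$ are bounded.*
2. *For some $\rho>0$, every greedy policy is stable at load $\rho$ on every network of $\mathcal G$.*
3. *For some $\rho>0$, LIFO is stable at load $\rho$ on every network of $\mathcal G$.*
4. *For some $\rho>0$, FFS is stable at load $\rho$ on every network of $\mathcal G$.*

**Proof:** The lower bound is Theorem 1. For the upper bound, take $\rho=K(\log\log n)^{3/2}/\sqrt{\log n}$ with a sufficiently large constant $K$. For large $n$, the number $\ell$ of Theorem 2 is then at most $n$.

Statement 1 implies statement 2 by Lemma 2, and statement 2 implies statements 3 and 4. If statement 1 fails, then Theorems 2 and 3 apply for every $\rho\in(0,1/2]$ to some network of $\mathcal G$. So statements 3 and 4 both fail. $\square$

## 7 Conclusions

In this article we have shown that a single queue shared by two directions is enough for instability at arbitrarily low loads. Neither cycles nor collisions are needed. Consequently, the stability results of [7] cannot be extended to all greedy policies at any fixed load on any class of networks with arbitrarily long paths. Table 1 summarizes the results.

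| Networks | Every greedy policy is stable at loads below | LIFO can be unstable, for $h\ge n^3$, at load |
|---|---|---|
| Lines with $n$ nodes | $1/(\lfloor\log n\rfloor+1)$ | $O((\log\log n)^{3/2}/\sqrt{\log n})$ |
| Trees with $n$ nodes and diameter $d$ | $1/(\lfloor\log n\rfloor+1)$ | $O((\log\log d)^{3/2}/\sqrt{\log d})$ |
| Networks whose longest simple path has $d$ edges | $1/d$ | $O((\log\log d)^{3/2}/\sqrt{\log d})$ |

*Table 1: Stable and unstable loads in the settings of Definition 1.*

Three questions remain open. The first is the exact order of $\rho^*(P_n)$. The second is whether the critical load of long lines also vanishes when $h$ is fixed. Our oracle relocates piles much faster than its guaranteed rate, which is why we need a large latency. The third is whether FIFO and NTG can be unstable on lines at arbitrarily low loads. Our construction lets a long stream overtake packets with shorter routes in the same direction, and these two policies do not allow that.
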